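# A short proof of Norkin's rate of convergence for α-concave probability functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Norkin (1993) estimated the expected error of the averaged stochastic quasi-gradient method for maximizing an α-concave probability function on a convex set. When the function is bounded below by a positive number and the stochastic quasi-gradients have bounded second moments, his estimate is the usual concave one multiplied by $(F_{\max}/F_{\min})^{\max(1-\alpha,0)}$. We prove this estimate, with the same constant, from one two-sided inequality that is valid for all $\alpha>-\infty$. The proof needs no subdifferential chain rule and no separate arguments for different ranges of α. The same inequality gives almost sure convergence under the classical step size conditions. An example shows that the constant cannot be lowered for any real $\alpha\le 1$.

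**Keywords:** probability function, α-concavity, stochastic quasi-gradient method, trajectory averaging, rate of convergence.

## Contents

1. Introduction
2. Properties of α-concave functions
3. Approximation of probability functions
4. Optimization of the probability function
5. Conclusions

## 1 Introduction

When the gain $f(x,\omega)$ from a decision $x$ depends on a random factor $\omega$, one way to rate the decision is by its chance of reaching a target $c$:

$$F_0(x)=\mathbf P\{f(x,\omega)\ge c\}.$$

Such functions are seldom concave, but a power or the logarithm often makes them concave or convex.

**Example 1.1** *(Emission control). Let emissions $x$ produce the load $\langle a_j,x\rangle$ at the $j$-th of several sites, whose tolerances $\omega_j$ are random. With $f(x,\omega)=\min_j(\omega_j-\langle a_j,x\rangle)$ and $c=0$, the value $F_0(x)$ is the probability that no site is overloaded. If $\omega$ has a logarithmic concave density, then $F_0$ is logarithmic concave (Prékopa [12]).*

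Raik [13] studied the continuity of probability functions. Prékopa [12] and Borell [1] found the concavity properties of measures that lead to their α-concavity, and Norkin and Roenko [11] developed a calculus for this notion. Norkin [10] maximized a probability function, or a smoothed version of it, by Ermoliev's stochastic quasi-gradient method [4] with the averaging of Nemirovski and Yudin [9]. His main result [10, Theorem 4.3] concerns an α-concave function $F$ with maximum $F^*=F(x^*)$ and lower bound $\delta>0$ on the convex feasible set. For step sizes $\rho_i$ and stochastic quasi-gradients with second moments at most $C$, the averaged iterate satisfies

$$F^*-\mathbf EF(\bar x^k)\le K\,\frac{\mathbf E\|x^0-x^*\|^2+C\sum_{i=0}^k\rho_i^2}{2\sum_{i=0}^k\rho_i},\qquad K=\Big(\frac{F^*}{\delta}\Big)^{\max(1-\alpha,0)}.\tag{1.1}$$

The original proof, which is the only one we know, has two stages. The first differentiates $F^\alpha$ or $\ln F$ by Clarke's chain rule and gives four estimates, according to the range of α. The second converts them into estimates for $F$, again in four cases, using Jensen's inequality for expectations and tangent line bounds.

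Related results are known for quasar-convex functions, introduced by Hardt, Ma and Recht [6] and studied by Hinder, Sidford and Sohoni [7]. For this class Gower, Sebbouh and Loizou [5] and Jin [8] bound the average of the errors along the trajectory. Since $F$ need not be concave, such bounds do not directly give (1.1), which concerns the error at the average point.

In the present paper we prove (1.1) in one stage. We write down a convex function $h$ such that

$$F^*-F(x)\le h(x)\le K\langle g,x^*-x\rangle$$

for every supergradient $g$ of $F$ at $x$. Both inequalities come from bounding an integrand by its end values, and $h$ is never differentiated. The usual argument for concave functions then applies as it stands. **The whole proof of (1.1) consists of Lemma 2.1, inequality (4.2) and the short proof of Theorem 4.2.** Lemma 3.2 checks directly that the subgradients used in [10] are admissible. No result of [10] is used.

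The estimate itself, the idea of a concavifying transformation, and the use of the distance recursion with averaging are all in [10]. Our function $h$ is a rescaled Box–Cox transform [2] of $F$. Passing from a chord inequality to a gradient inequality is a standard device; for quasar-convex functions see [7, Lemma 10]. Our contribution is the two-sided bound that replaces the chain rule, the case distinctions and the second stage, together with the example showing that $K$ is sharp.

## 2 Properties of α-concave functions

### 2.1 Notations

Throughout, $D\subseteq\mathbb R^n$ is a closed convex set and $F:D\to(0,\infty)$ is a continuous function that attains its maximum $F^*$. The set of maximizers is $X^*$.

**Definition 2.1** *Let $-\infty<\alpha\le+\infty$. The function $F$ is α-concave on $D$ if for all $x,y\in D$ and $\lambda\in(0,1)$*

$$F((1-\lambda)x+\lambda y)\ge\big((1-\lambda)F(x)^\alpha+\lambda F(y)^\alpha\big)^{1/\alpha}.$$

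*The right-hand side means the weighted geometric mean for $\alpha=0$ and the maximum for $\alpha=+\infty$.*

For real α this says that $\int_1^{F(x)}s^{\alpha-1}ds$, which equals $(F(x)^\alpha-1)/\alpha$ or $\ln F(x)$, is concave in $x$. Power means increase with their order, so α-concavity with $\alpha\ge1$ implies 1-concavity. Thus, for every α-concave $F$,

$$x\mapsto\int_1^{F(x)}s^{-p}\,ds\quad\text{is concave, where } p:=\max(1-\alpha,0).\tag{2.1}$$

**Definition 2.2** *A vector $g$ is a supergradient of $F$ at $x\in D$ if*

$$\langle g,y-x\rangle\ge\liminf_{t\downarrow0}\frac{F(x+t(y-x))-F(x)}{t}\qquad\text{for all }y\in D.\tag{2.2}$$

An ordinary gradient has this property. So do the Clarke subgradients used in [10], as we verify in Section 3.3.

### 2.2 A convex majorant of the error

**Lemma 2.1** *Let $F$ be α-concave on $D$. Then*

$$h(x):=\int_{F(x)}^{F^*}\Big(\frac{F^*}{s}\Big)^p ds$$

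*is convex on $D$. For all $x\in D$, $x^*\in X^*$ and every supergradient $g$ at $x$,*

$$F^*-F(x)\le h(x)\le\Big(\frac{F^*}{F(x)}\Big)^p\langle g,x^*-x\rangle.\tag{2.3}$$

**Proof.** Convexity follows from (2.1). The left inequality holds because the integrand is at least 1. Put $x_t=x+t(x^*-x)$ for $0<t<1$. Since $h$ is convex with $h(x^*)=0$, and the integrand is nonincreasing,

$$t\,h(x)\le h(x)-h(x_t)=\int_{F(x)}^{F(x_t)}\Big(\frac{F^*}{s}\Big)^p ds\le\Big(\frac{F^*}{F(x)}\Big)^p\big(F(x_t)-F(x)\big).$$

Divide by $t$, let $t\downarrow0$ and apply (2.2). ∎

## 3 Approximation of probability functions

This section connects the notions above with the setting of [10]. A reader who takes (2.2) as the assumption on the quasi-gradients may pass to Section 4.

### 3.1 Smoothing of probability functions

Let $f(x,\omega)$ be measurable in $\omega$. Let $\tau$ be a random variable, independent of $\omega$, with a bounded continuous density $\kappa$ and distribution function $\tilde\chi$. The approximations of [10] are

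$$F_\varepsilon(x)=\mathbf E\,\tilde\chi\Big(\frac{f(x,\omega)-c}{\varepsilon}\Big)=\mathbf P\{f(x,\omega)-\varepsilon\tau\ge c\},\qquad\varepsilon>0.$$

At $\varepsilon=0$ the last expression is $F_0(x)$. As in [10, Theorem 4.3], α-concavity of $F_\varepsilon$ will be a hypothesis. Sufficient conditions for it are discussed in [1, 10, 11, 12].

### 3.2 Convergence of approximations

The next lemma explains why it is useful to maximize $F_\varepsilon$; it is not needed for (1.1). It is Raik's continuity argument [13], with $\varepsilon$ treated as one more variable.

**Lemma 3.1** *Let $D$ be compact, let $f(\cdot,\omega)$ be continuous, and let $\mathbf P\{f(x,\omega)=c\}=0$ for every $x\in D$. Then $F_\varepsilon\to F_0$ uniformly on $D$ as $\varepsilon\downarrow0$.*

**Proof.** For each $(x,\varepsilon)\in D\times[0,1]$ the event $\{f(x,\omega)-\varepsilon\tau=c\}$ is null. This is the hypothesis when $\varepsilon=0$, and for $\varepsilon>0$ it holds because $\tau$ has a density. By dominated convergence $F_\varepsilon(x)$ is continuous in $(x,\varepsilon)$, hence uniformly continuous on $D\times[0,1]$. ∎

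### 3.3 Differentiability properties

For $F$ Lipschitzian near $x$, Clarke's subdifferential [3] is

$$\partial F(x)=\{g:\langle g,l\rangle\le F^0(x;l)\ \text{for all } l\},\qquad F^0(x;l)=\limsup_{z\to x,\ t\downarrow0}\frac{F(z+tl)-F(z)}{t}.$$

**Lemma 3.2** *Suppose that $F(z)=\mathbf E\,\psi(f(z,\omega))$ on an open ball around $x\in D$. Let $\psi$ be bounded and nondecreasing, with a bounded continuous derivative. On this ball let $f(\cdot,\omega)$ be concave and Lipschitzian with an integrable constant $L(\omega)$. Then the following vectors satisfy (2.2):*

*(i) $\mathbf E[\psi'(f(x,\omega))\,g(x,\omega)]$, where $g(x,\omega)$ is a measurable selection of the superdifferential of the concave function $f(\cdot,\omega)$ at $x$;*

*(ii) every $g\in\partial F(x)$.*

**Proof.** Put $l=y-x$ and $a(\omega)=\psi'(f(x,\omega))\ge0$. All integrands whose limits are taken below are dominated by $\|l\|L(\omega)\sup\psi'$. In particular, the directional derivative of $F$ exists and

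$$F'(x;l)=\mathbf E[a(\omega)f'(x,\omega;l)].$$

Since $f'(x,\omega;l)\le\langle g(x,\omega),l\rangle$, this gives (i).

For (ii), fix a small $s>0$ and put $d_s(z,\omega)=(f(z+sl,\omega)-f(z,\omega))/s$. By concavity, $f(z+tl,\omega)\ge f(z,\omega)+t\,d_s(z,\omega)$ for $0<t\le s$ and $z$ near $x$. Applying $\psi$ and taking expectations, we obtain

$$\langle g,l\rangle\ge-F^0(x;-l)=\liminf_{z\to x,\ t\downarrow0}\frac{F(z+tl)-F(z)}{t}\ge\mathbf E[a(\omega)\,d_s(x,\omega)].$$

The right-hand side tends to $F'(x;l)$ as $s\downarrow0$. ∎

**Remark 3.1** *The lemma covers both situations in which [10] calculates subdifferentials.*

*First, let $F=F_\varepsilon$ with $\varepsilon>0$, where $f$ is concave in $x$ near $D$ with an integrable Lipschitz constant. Take $\psi(u)=\tilde\chi((u-c)/\varepsilon)$. Then (i) is the mean of*

$$\xi(x,\omega)=\varepsilon^{-1}\kappa\big((f(x,\omega)-c)/\varepsilon\big)\,g(x,\omega),$$

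*and $\mathbf E\|\xi\|^2\le\varepsilon^{-2}(\sup\kappa)^2\,\mathbf EL^2$.*

*Second, let $F$ be any function, for instance $F_0$, that is positive and α-concave on a ball around $x$. Take for $f$ the concave function (2.1), which does not depend on $\omega$ and is Lipschitzian on a smaller ball. Take for $\psi$ the inverse of $u\mapsto\int_1^u s^{-p}ds$, modified away from $f(x)$ to meet the boundedness requirements.*

## 4 Optimization of the probability function

### 4.1 Problem formulation

Consider the problem

$$F(x)\to\max_{x\in D},$$

where $D$ and $F$ are as in Section 2.1 and $F$ is α-concave on $D$, with $-\infty<\alpha\le+\infty$. In [10] the objective is $F=F_\varepsilon$ with $\varepsilon\ge0$. There $x^*$ is described as a maximizer over a set $X\supseteq D$, but the projection step of the proof requires $x^*\in D$, as it does here.

### 4.2 Stochastic quasi-gradient method

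Let $\rho_0,\rho_1,\dots$ be positive numbers and let $x^0\in D$ satisfy $\mathbf E\|x^0\|^2<\infty$. With $\Pi_D$ the Euclidean projection onto $D$, put

$$x^{i+1}=\Pi_D(x^i+\rho_i\xi^i),\qquad \bar x^k=\frac1{S_k}\sum_{i=0}^k\rho_ix^i,\qquad S_k=\sum_{i=0}^k\rho_i .$$

This is the closed form of the averaging recursion in [10]. Write $\mathbf E_i$ for the conditional expectation given $x^0,\dots,x^i$. We assume that, almost surely,

$$g^i:=\mathbf E_i\xi^i\ \text{ is a supergradient of $F$ at } x^i,\qquad \mathbf E_i\|\xi^i\|^2\le C.\tag{4.1}$$

By Remark 3.1 this includes the condition $g^i\in\partial F_\varepsilon(x^i)$ of [10].

Projection does not increase the distance to a point $x^*\in X^*$. Expanding $\|x^i+\rho_i\xi^i-x^*\|^2$ therefore gives

$$\mathbf E_i\|x^{i+1}-x^*\|^2\le\|x^i-x^*\|^2-2\rho_i\langle g^i,x^*-x^i\rangle+C\rho_i^2.\tag{4.2}$$

All terms are integrable, because $\|x^{i+1}-x^i\|\le\rho_i\|\xi^i\|$.

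### 4.3 Convergence results

The following theorem gives the conclusions of [10, Theorem 4.2], with "max" in place of the misprinted "min", for positive α-concave functions. In [10] they are drawn from the theory of weakly concave functions. Here Lemma 2.1 reduces them to the classical supermartingale argument of Ermoliev [4] and of Robbins and Siegmund [14]. This theorem is not used in Section 4.4.

**Theorem 4.1** *Under the assumptions of Sections 4.1 and 4.2, let $\sum\rho_i=\infty$ and $\sum\rho_i^2<\infty$. Then almost surely $x^k$ and $\bar x^k$ converge to the same point of $X^*$.*

**Proof.** The function $q=(F/F^*)^p\,h$ is continuous and nonnegative, and it vanishes exactly on $X^*$. By (2.3) and (4.2), for each $x^*\in X^*$ the sequence

$$\|x^k-x^*\|^2+2\sum_{i<k}\rho_i\,q(x^i)+C\sum_{i\ge k}\rho_i^2$$

is a nonnegative supermartingale, so it has a finite limit almost surely. Hence, almost surely, $\sum\rho_iq(x^i)<\infty$ and $\|x^k-x^*\|$ converges for every $x^*$ in a fixed countable dense subset of $X^*$. By the triangle inequality it then converges for every $x^*\in X^*$.

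Such a trajectory is bounded, and $\liminf q(x^k)=0$ because $\sum\rho_i=\infty$. So it has an accumulation point $z\in X^*$, and the limit of $\|x^k-z\|$ must be zero. Since $S_k\to\infty$, the averages also tend to $z$. ∎

### 4.4 Rate of convergence

**Theorem 4.2** *(Norkin [10, Theorem 4.3]). Under the assumptions of Sections 4.1 and 4.2, let $F\ge\delta>0$ on $D$, and put $K=(F^*/\delta)^{\max(1-\alpha,0)}$. Then for every $x^*\in X^*$ and $k\ge0$,*

$$F^*-\mathbf EF(\bar x^k)\le K\,\frac{\mathbf E\|x^0-x^*\|^2+C\sum_{i=0}^k\rho_i^2}{2S_k}.$$

**Proof.** By Lemma 2.1, along almost every trajectory

$$F^*-F(\bar x^k)\le h(\bar x^k)\le\frac1{S_k}\sum_{i=0}^k\rho_i\,h(x^i)\le\frac K{S_k}\sum_{i=0}^k\rho_i\langle g^i,x^*-x^i\rangle .$$

Taking expectations in (4.2) and summing over $i$ shows that the last sum has expectation at most $\frac12\big(\mathbf E\|x^0-x^*\|^2+C\sum_{i=0}^k\rho_i^2\big)$. ∎

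**Remark 4.1** *Nothing is lost by excluding $\alpha=-\infty$. In that case $K$ is infinite unless $F^*=\delta$, and then $F$ is constant.*

**Example 4.1** *(The constant is sharp).* Fix a real $\alpha\le1$ and $0<\delta<1$. Let

$$F(x)=(1-\alpha|x|)^{1/\alpha}\quad\text{on } D=[-R,R],\qquad R=\int_\delta^1s^{\alpha-1}ds,$$

with $F(x)=e^{-|x|}$ for $\alpha=0$. This function is α-concave, with $h(x)=|x|$. It is the probability function $\mathbf P\{\omega-|x|\ge0\}$ for a random variable $\omega\ge0$ with the corresponding tail. We have

$$x^*=0,\quad F^*=1,\quad F(R)=\delta,\quad K=\delta^{\alpha-1},\quad F'(R)=-1/K,\quad F'(0+)=-1.$$

Take $x^0=R$, $\xi^0=-1/K$ and $\rho_0=KR$, so that $x^1=0$. Then take $\xi^i=0\in\partial F(0)$ and $\rho_i=k^{-2/3}$ for $1\le i\le k$. Condition (4.1) holds with $C=K^{-2}$, and

$$S_k=KR+k^{1/3},\qquad \bar x^k=KR^2/S_k .$$

As $k\to\infty$, the left-hand side in Theorem 4.2 is $(1+o(1))KR^2/S_k$. The right-hand side is

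$$K\,\frac{2R^2+K^{-2}k^{-1/3}}{2S_k}=(1+o(1))\frac{KR^2}{S_k}.$$

The ratio of the two sides tends to 1, so the theorem fails if $K$ is replaced by any smaller number.

## 5 Conclusions

For a positive α-concave function with $\alpha>-\infty$, the analysis of the stochastic quasi-gradient method uses α-concavity at only one point. It supplies a convex function lying between the error $F^*-F(x)$ and a multiple of $\langle g,x^*-x\rangle$. When $F\ge\delta>0$, Norkin's estimate follows from this and the standard distance recursion, and his multiplier is simply the largest value of the integrand defining $h$. For real $\alpha\le1$, no smaller multiplier is valid for all such functions and step sizes.
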